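# Clustering with Constraints on Nearly Separated Data: Hardness and Algorithmic Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi proved that it is NP-complete to decide whether some clustering, with any number of clusters, satisfies given must-link, cannot-link and ε-constraints. We show that the problem stays hard even when the constraints come from an almost perfectly separated clustering. The *impurity* of a clustering is the largest fraction of any point's ε-neighbors that lie outside its cluster. For every fixed $\alpha<1$, it is NP-hard to distinguish infeasible $n$-point instances in the Euclidean plane from those having a feasible clustering with at most three clusters and impurity at most $(\log n)^{-\alpha}$. For $\alpha<1/2$, this holds with two clusters and a single cannot-link constraint. Conversely, for any symmetric distance, a deterministic polynomial time algorithm finds a feasible clustering whenever one of impurity at most $c/\log^2 n$ exists, where $c>0$ is an absolute constant. On a class containing the instances of the first reduction, impurity $c/\log n$ suffices, so the critical exponent for that class is exactly 1. For unrestricted instances we place it between 1 and 2.

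## 1 Introduction and Motivation

Constraints allow a user to give background knowledge to a clustering algorithm. A must-link (ML) constraint places two points in the same cluster, and a cannot-link (CL) constraint places them in different clusters [17]. The ε-constraint [6] forbids a cluster of two or more points from containing a point farther than ε from all its other members. A constrained hierarchical algorithm needs a starting partition that satisfies all the constraints, with any number of clusters. Deciding whether one exists is the feasibility problem for hierarchical clustering (FHC).

Davidson and Ravi [7, 8] showed that FHC is in P for any two of these constraint types. Their main theorem [7, Theorem 2] states that it is NP-complete for all three together; see also the survey [11]. That statement places no condition on the data. In applications, however, ML and CL constraints are typically read off a true classification, and one imposes an ε-constraint in the belief that nearby points tend to share a class. If they always do, feasibility is easy: join all ML pairs and all pairs within distance ε. We ask what happens when, for every point, *almost all* nearby points share its class.

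Whether clustering becomes easy on well-behaved data has been studied for other problems [2, 5]. The closest measure to ours appears in correlation clustering with local objectives, where one minimizes the largest disagreement at a vertex. On general graphs this problem has an $O(\sqrt n)$-approximation [4] and is NP-hard to approximate within any factor below 2 [13]. Neither result answers our question, because a point violates the ε-constraint only when it is separated from *all* of its neighbors.

We first give an algorithm for data whose impurity is polylogarithmically small (Section 3). We then strengthen the theorem of Davidson and Ravi by proving hardness in the Euclidean plane with impurity tending to zero (Section 4). In particular, no constant bound on the impurity, however small, makes the problem easy unless it is zero or P = NP.

Table 1 collects the results. A *hub* is an ML-component containing at least two points that have no ε-neighbor in that component. The two sides of the first row match in the exponent. In the other rows the exponents differ by a factor of two.

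| Instances | NP-hard, already in the plane, at impurity | In P, for any symmetric distance, at impurity |
|---|---|---|
| At most one hub | $(\log n)^{-\alpha}$, every $\alpha<1$ | $1/(200\lceil\log n\rceil)$ |
| One CL constraint | $(\log n)^{-\alpha}$, every $\alpha<1/2$ | $1/(300\lceil\log n\rceil)$ |
| Unrestricted | $(\log n)^{-\alpha}$, every $\alpha<1$ | $1/(300\lceil\log n\rceil^2)$ |

**Table 1.** Results for Feasibility When a Solution of Low Impurity Is Promised

We write $n\ge2$ for the number of points, $\log$ for the binary logarithm and $\ln$ for the natural logarithm.

## 2 Feasibility for Nearly Separated Data

Let $S$ be a set of points with a symmetric distance $D$. The set of ε-neighbors of $p$ is $\Gamma(p)=\{p'\in S\setminus\{p\}:D(p,p')\le\varepsilon\}$. A clustering is *feasible* if it satisfies the ML, CL and ε-constraints.

**Definition 1.** The *impurity* of a clustering is the least $\eta\ge0$ such that, for every point $p$, at most $\eta|\Gamma(p)|$ points of $\Gamma(p)$ lie outside the cluster of $p$.

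**Definition 2.** *Feasibility with Promised Impurity* (FHC[η])

*Instance:* A set $S$ of $n$ points with distances, ML and CL constraints and a value ε. It is promised that either there is a feasible clustering of impurity at most $\eta=\eta(n)$, or there is no feasible clustering at all.

*Question:* Which of the two cases holds?

Thus FHC[1] is FHC, and hardness for a smaller η is a stronger statement.

**Definition 3.** Consider a partition of $S$ into *blocks*. A point is *exposed* if its block has at least two points but contains none of its ε-neighbors. A block with at least two exposed points is a *hub*.

A partition satisfies the ε-constraint exactly when it has no exposed point. The *ML-components* are the connected components of the graph of ML constraints on $S$, including singletons. The hubs of an instance are the hubs of this partition.

## 3 An Efficient Algorithm for Low Impurity

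Suppose the instance has $r$ hubs and $q$ CL constraints. Put

$$s=\max\{1,\min\{r,2q\}\},\quad k=2+\lfloor\log s\rfloor,\quad \ell=\lceil\log n\rceil,\quad H=2\ell,\quad \eta=\frac1{100k\ell}.$$

Note that $2\le k\le3\ell$. In this section we assume that a feasible clustering $\mathcal C^*$ of impurity at most η exists. The algorithm, outlined in Figure 1, does not know $\mathcal C^*$.

> 1. Start from the ML-components and perform forced merges (Lemma 1).
> 2. Solve a linear program to give each exposed point a large set of options (Lemma 2).
> 3. Give each hub a tag, and give each tag and each block one of $k$ colors (Lemma 3 and Section 3.3).
> 4. Pass tags from blocks to their options, and join blocks accordingly (Section 3.3).

**Fig. 1.** Finding a Feasible Clustering

### 3.1 Forced Merges

We maintain a partition $\mathcal B$ that refines $\mathcal C^*$, starting from the ML-components. An exposed point $p$ has $\Gamma(p)\ne\emptyset$, because $\mathcal C^*$ is feasible. It therefore defines a probability distribution on blocks,

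$$\nu_p(Y)=|\Gamma(p)\cap Y|\,/\,|\Gamma(p)|.$$

By assumption,

$$\nu_p(\text{blocks outside the }\mathcal C^*\text{-cluster of }p)\le\eta. \tag{1}$$

Every merge will join the block $X$ of an exposed point $p$ to a block $Y$ with $\nu_p(Y)>0$. Such a merge creates no new exposed point, since if $Y$ is a singleton then its point is a neighbor of $p$. Moreover, $p$ ceases to be exposed. So if neither $X$ nor $Y$ is a hub, their union is not one, and the number of hubs never exceeds $r$.

Merging points that have many common neighbors is a known device in min-max correlation clustering [12]. We need to compare longer random walks. The use of entropy increments to control the total variation distance between walks follows Benjamini, Duminil-Copin, Kozma and Yadin [3].

**Lemma 1.** *In polynomial time one can merge ML-components into a partition $\mathcal B$ that refines $\mathcal C^*$ and has at most $r$ hubs, and find heights $h:\mathcal B\to\{0,\dots,H-1\}$, such that for every exposed point $p$ in a block $X$:*

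*(a) $\nu_p(Y)\le\eta$ for every block $Y$;*

*(b) $\nu_p(\{Y:h(Y)<h(X)\})\ge1/2$.*

**Proof:** If (a) fails for $p$ and $Y$, then $X$ and $Y$ lie in the same cluster of $\mathcal C^*$ by (1). We merge them and start again.

Otherwise let $R_0=\mathcal B$, and let $R_{i+1}$ be the set of blocks containing an exposed point $p$ with $\nu_p(R_i)>1/2$. By induction, $R_{i+1}\subseteq R_i$. If $R_H=\emptyset$, set $h(X)=\max\{i:X\in R_i\}$. Then (b) holds because $X\notin R_{h(X)+1}$, and we are done.

Suppose that $R_H\ne\emptyset$. We find another merge. For each $i<H$ and $X\in R_{i+1}$, fix an exposed $p\in X$ with $\nu_p(R_i)>1/2$, and let $\nu_{i,X}$ be $\nu_p$ conditioned on $R_i$. Let $\mu_{0,X}$ be the point mass at $X$, and define

$$\mu_{i+1,X}=\sum_{Y\in R_i}\nu_{i,X}(Y)\,\mu_{i,Y}\qquad(X\in R_{i+1}).$$

By (1), $\nu_{i,X}$ has mass at most $2\eta$ outside the $\mathcal C^*$-cluster of $X$. By induction, $\mu_{i,X}$ has mass at most $2\eta i\le 2\eta H\le1/50$ outside that cluster. Writing TV for total variation distance, it follows that whenever

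$$\nu_{i,X}(Y)>0\quad\text{and}\quad \mathrm{TV}(\mu_{i+1,X},\mu_{i,Y})\le1/2, \tag{2}$$

the blocks $X$ and $Y$ lie in the same cluster of $\mathcal C^*$ and may be merged.

Some triple $(i,X,Y)$ satisfies (2). Suppose not. With entropy and relative entropy measured in nats, the entropy of a mixture satisfies

$$\mathrm{Ent}(\mu_{i+1,X})=\sum_Y\nu_{i,X}(Y)\Big[\mathrm{Ent}(\mu_{i,Y})+\mathrm{KL}(\mu_{i,Y}\,\|\,\mu_{i+1,X})\Big],$$

where the sum is over the support of $\nu_{i,X}$. By Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, each relative entropy here is at least $1/2$. Induction gives $\mathrm{Ent}(\mu_{H,X})\ge H/2=\ell>\ln n$ for $X\in R_H$. This is impossible for a distribution on at most $n$ blocks.

The denominators in $\mu_{i,X}$ divide $(n!)^i$, so (2) can be tested exactly in polynomial time. After each merge we start again, and there are fewer than $n$ merges. □

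### 3.2 Options for the Exposed Points

Fix $\mathcal B$ and $h$ as in Lemma 1. From now on, exposed points and hubs refer to $\mathcal B$. The next step uses the standard metric relaxation of multicut [10].

**Lemma 2.** *In polynomial time one can give each exposed point $p$, in a block $X$, a set $O(p)$ of at least $25k\ell$ blocks, each of which meets $\Gamma(p)$ and has height less than $h(X)$, with the following property. Let $G$ be the digraph on $\mathcal B$ with an arc $X\to Y$ whenever $Y\in O(p)$ for an exposed $p\in X$. Then any two blocks joined by a CL constraint are at distance at least $25k\ell$ in the underlying undirected graph of $G$.*

**Proof:** By linear programming, find a pseudometric ρ on $\mathcal B$ such that

- $\rho(X,Y)\ge1$ whenever a CL constraint joins $X$ and $Y$, and
- $\sum_Y\nu_p(Y)\rho(X,Y)\le\eta$ for each block $X$ and each exposed $p\in X$.

One exists, because the 0/1 pseudometric of $\mathcal C^*$ satisfies these conditions.

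Let $O(p)$ consist of the blocks $Y$ with $\nu_p(Y)>0$, $h(Y)<h(X)$ and $\rho(X,Y)\le4\eta$. Lemma 1(b) and Markov's inequality give $\nu_p(O(p))\ge1/4$. By Lemma 1(a), $|O(p)|\ge1/(4\eta)=25k\ell$. Every arc has ρ-length at most $4\eta$, so the distance bound follows from the triangle inequality. □

For the rest of this section, distances between blocks are measured in the underlying undirected graph of $G$. Heights decrease along arcs, so every directed path has fewer than $H$ arcs.

### 3.3 Forming the Clusters

Let $Z$ be the smaller of two sets of blocks: the hubs, and the blocks containing an endpoint of a CL constraint. Then $|Z|\le s$. The next lemma is the ball-carving network decomposition (see Linial and Saks [14]); we include its short proof.

**Lemma 3.** *In polynomial time, $Z$ can be partitioned into groups, each with a color in $\{1,\dots,k-1\}$, so that every group has diameter at most $12H(k-2)$ and distinct groups of the same color are more than $6H$ apart.*

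**Proof:** For each color in turn, let $A$ be the set of members of $Z$ not yet in a group. While $A\ne\emptyset$, choose $X\in A$ and let $B_t$ be the set of members of $A$ within distance $6Ht$ of $X$. Take the least $t\ge0$ with $|B_{t+1}|\le2|B_t|$. Make $B_t$ a group of the current color and delete $B_{t+1}$ from $A$.

Since $2^t\le|B_t|\le s$, we have $t\le k-2$, which bounds the diameter. Deleting $B_{t+1}$ ensures the separation. Each color places at least half of the remaining members in groups, and $s<2^{k-1}$, so $k-1$ colors suffice. □

Give each hub a *tag*. If the hub is within distance $2H$ of some group, its tag is one such group. Otherwise its tag is a special symbol $*$, to which we assign color $k$. Tags have the following property.

> (T) If two hubs have directed paths to a common block and their tags have the same color, then their tags are equal.

This is immediate for color $k$. For any other color, the hubs are within distance $2H$ of each other, so their groups are within distance $6H$, and Lemma 3 applies.

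Next choose a coloring $\chi:\mathcal B\to\{1,\dots,k\}$ under which every set $O(p)$ contains all $k$ colors. For a uniformly random χ, the expected number of pairs $(p,j)$ with color $j$ missing from $O(p)$ is at most

$$nk(1-1/k)^{25k\ell}\le 2^\ell\cdot3\ell\cdot e^{-25\ell}<1.$$

The method of conditional expectations therefore finds χ in polynomial time.

Now process the blocks $Y$ in order of decreasing height.

1. If there is an arc $X\to Y$ such that $X$ has a label of color $\chi(Y)$, give $Y$ that label.
2. Otherwise, if $Y$ is a hub, label it with its own tag.
3. Otherwise, leave $Y$ unlabeled.

By induction, the label of a block is the tag of a hub that has a directed path, possibly empty, to that block. By (T), there is at most one candidate label in rule 1.

Finally, join all blocks with the same label. An unlabeled block is not a hub, so it has at most one exposed point. If it has one, say $p$, *attach* the block to one arbitrarily chosen member of $O(p)$. The output clusters are the components formed by these joins and attachments.

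**Theorem 1.** *For any symmetric distance, there is a deterministic polynomial time algorithm that finds a feasible clustering whenever one of impurity at most*

$$\frac{1}{100\,(2+\lfloor\log s\rfloor)\,\lceil\log n\rceil},\qquad s=\max\{1,\min\{r,2q\}\},$$

*exists. Here $r$ is the number of hubs of the instance and $q$ is the number of CL constraints.*

**Proof:** We check the three constraint types for the clustering just constructed. The ML constraints hold because no block is split.

For the ε-constraint, first let $p$ be an exposed point of a block $X$. If $X$ is unlabeled, it is attached to a block meeting $\Gamma(p)$. If $X$ has a label of color $j$, then $O(p)$ contains a block $Y$ with $\chi(Y)=j$, and rule 1 gives $Y$ the same label. In both cases $p$ has a neighbor in its cluster.

A point that is not exposed either has a neighbor in its own block or forms a singleton block $Y$. A singleton block enters a larger cluster only by rule 1 or because another block is attached to it. In both cases its cluster contains a block $X$ with an arc $X\to Y$. By symmetry of the distance, the point of $Y$ has a neighbor in $X$.

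It remains to check the CL constraints. Following attachments from any block gives a unique directed path. It ends at a labeled block or at an unlabeled block with no exposed point. So each cluster is of one of three kinds.

- *It has no label.* All its blocks lead to the same end block, so its diameter is less than $2H$.
- *Its unique label is a group.* Each of its blocks is within $2H$ of a hub with that tag, and hence within $4H$ of the group. Its diameter is at most $12H(k-2)+8H<24k\ell$.
- *Its unique label is $*$.* Some hub is then more than $2H$ from $Z$, so $Z$ must be the set of blocks containing CL endpoints. Each block of the cluster is within $2H$ of such a hub, and hence is not in $Z$.

Clusters of the first two kinds contain no CL pair by Lemma 2. A cluster of the third kind contains no CL endpoint. □

The last column of Table 1 follows, since $k=2$ when $r\le1$, $k\le3$ when $q=1$, and $k\le3\ell$ always. The output is feasible but need not itself have low impurity.

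## 4 Hardness Under ML, CL and ε Constraints in the Plane

We first translate a coloring problem into clustering instances in the plane. We then give two reductions from Label Cover to that coloring problem.

### 4.1 Star Systems and Their Realization in the Plane

**Definition 4.** A *star system* of width $d\ge2$ consists of a set of variables, a set of pairs of variables called *conflicts*, and a set of *stars* $(x;y_1,\dots,y_d)$. The variables $y_i$ differ from the *center* $x$, but need not differ from each other. Consider a coloring $f$ of the variables, with any number of colors, that gives conflicting variables different colors.

- It is *weak* if every star has at least one index $i$ with $f(y_i)=f(x)$.
- It is *strong* if every star has at most one index $i$ with $f(y_i)\ne f(x)$.

We call the star $(x;y,\dots,y)$ a *tie* and write it $x\Rightarrow y$. Under either definition, it requires exactly that $f(x)=f(y)$.

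**Lemma 4.** *A star system of width $d$ can be transformed, in time polynomial in its size and in $d^d$, into an FHC instance on distinct rational points of the Euclidean plane such that:*

*(a) there is one CL constraint per conflict, and the hubs correspond to the variables that are centers of two or more stars;*

*(b) a strong coloring with $c$ colors yields a feasible clustering with at most $c$ clusters and impurity at most $1/d$;*

*(c) any feasible clustering yields a weak coloring.*

**Proof:** Put $K=2d^2$, $T=2d$, $\theta=1/(16d^2)$ and $\varepsilon=1+2\theta$. For $1\le i\le d$, let $a_i=i/d$ and define the rational unit vector

$$u_i=\left(\frac{1-a_i^2}{1+a_i^2},\ \frac{2a_i}{1+a_i^2}\right).$$

For $i\ne j$ we have

$$\|u_i-u_j\|^2=\frac{4(a_i-a_j)^2}{(1+a_i^2)(1+a_j^2)}\ge\frac1{d^2},$$

and hence, for $t,t'\ge1$,

$$\|tu_i-t'u_j\|^2=(t-t')^2+tt'\|u_i-u_j\|^2\ge(t-t')^2+tt'/d^2. \tag{3}$$

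The gadget for a star $(x;y_1,\dots,y_d)$ has a point $o$ at the origin, *owned* by $x$. For $1\le i\le d$ and $1\le t\le T$, it also has a cloud $Q_{i,t}$ of $K^{t-1}$ distinct rational points within distance θ of $tu_i$, owned by $y_i$. We call $t$ the *level* of the cloud and $\bigcup_tQ_{i,t}$ the $i$th *ray*. The clouds are disjoint, since their centers are at least $1/d>2\theta$ apart.

Since $(1+4\theta)^2<1+1/d^2$, the construction and (3) give the following facts.

- The ε-neighbors of $o$ are exactly the $d$ points at level 1.
- Every point of $Q_{i,t}$ is an ε-neighbor of every point of $Q_{i,t+1}$.
- Points on different rays are not ε-neighbors if their levels differ, or if both are at level $T$.

A point of $Q_{i,t}$ with $t<T$ thus has at least $K^t$ neighbors on its own ray and at most $1+(d-1)K^{t-1}\le K^t/d$ others. A point at level $T$ has neighbors, all of them on its own ray. So every ray point has a neighbor on its ray, and at most a $1/d$ fraction of its neighbors lie off that ray.

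For each variable, add two more points at distance 1 from each other, owned by that variable. Translate all gadgets and pairs so that they are more than 2 apart. Connect the points owned by each variable by a path of ML constraints. For each conflict, put a CL constraint between one point of each of the two variables. A gadget has at most $K^T=d^{O(d)}$ points, which gives the time bound.

The ML-components are the sets owned by the variables, and their exposed points are exactly the gadget origins. This proves (a).

For (b), cluster the points by the colors of their owners. At most one of the $d$ neighbors of an origin lies outside its cluster. Together with the bound for ray points, this gives impurity at most $1/d$. Every point has a neighbor in its cluster, and the ML and CL constraints hold.

For (c), color each variable by the cluster containing its points. The origin of a gadget lies in a cluster of at least two points, so that cluster contains one of its ε-neighbors. Hence $f(x)=f(y_i)$ for some $i$. The CL constraints separate conflicting variables. □

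### 4.2 Label Cover and Deletion Stars

**Label Cover**

*Instance:* A bipartite multigraph $(U,W,E)$, an alphabet $\Sigma=\{1,\dots,L\}$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$.

*Question:* What is the *value* of the instance? This is the maximum, over labelings $(a_v)_{v\in U\cup W}$, of the fraction of edges $e=(u,w)$ with $\pi_e(a_u)=a_w$.

We use two published results. Moshkovitz and Raz [15] reduce 3SAT formulas of size $N$ to Label Cover with graph size $N^{1+o(1)}\mathrm{poly}(1/\sigma)$ and $\log L\le\mathrm{poly}(1/\sigma)$, where $\sigma=\sigma(N)>0$ may be subconstant. The value is 1 for satisfiable formulas and at most σ otherwise, and the reduction takes time polynomial in $N$ and the output size. Dinur and Steurer [9, Corollary 1.3] show that if an instance has value at most σ, then its $t$-fold parallel repetition has value at most $(4\sigma)^{t/4}$. Repetition preserves value 1 and raises the graph and alphabet sizes to the power $t$.

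For large $N$, we obtain value 1 versus value less than $(\log N)^{-3}$ in either of two ways.

- **(LC1)** For any fixed $\beta>0$, in polynomial time and with $\log L=O((\log N)^\beta)$. Take $\sigma=(\log N)^{-\beta'}$ for a small constant $\beta'>0$, and take $t$ to be a large constant.
- **(LC2)** In time $N^{O(\log\log N)}$ and with $\log L=O(\log\log N)$. Take $\sigma=1/16$ and $t=O(\log\log N)$.

As is usual for promise problems (see Austrin, Guruswami and Håstad [1]), we shall decode a coloring into short lists of labels. The facts about minimal sets and disjoint families that we use are familiar from Nisan's work on block sensitivity [16]. To reach a nearly logarithmic width, we use only a small family of subsets of Σ instead of the full long code.

Call $X\subseteq\Sigma$ *small* if $|X|<d$. If $X$ is not small and $1\le i\le d$, let $X^{(i)}$ be $X$ with its $i$th smallest element deleted. Let $\mathcal F(A)$ be the family of sets obtainable from $A$ by zero or more such deletions.

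By induction, a member of $\mathcal F(A)$ that is not small contains every element of $A$ above its own $d$th smallest element. Thus each $X\in\mathcal F(A)$ is determined by its $\min\{d,|X|\}$ smallest elements, and

$$|\mathcal F(A)|\le(L+1)^d. \tag{4}$$

Apart from at most two special ones, our variables will be pairs $(v,X)$, with $v$ a vertex and $X\subseteq\Sigma$. The *deletion stars* of $(v,A)$ are

$$\big((v,X);(v,X^{(1)}),\dots,(v,X^{(d)})\big),\qquad X\in\mathcal F(A),\ |X|\ge d.$$

They have two properties.

- **(D1)** If the color of $(v,X)$ depends only on whether $X$ contains a fixed label, these stars meet the strong condition. Indeed, at most one of the $d$ deletions removes that label.
- **(D2)** For any weak coloring $f$, some small $X\in\mathcal F(A)$ has $f(v,X)=f(v,A)$. To find it, start at $A$ and repeatedly make a deletion that preserves the color.

### 4.3 Feasibility with Three Clusters and One Hub

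**Theorem 2.** *Consider instances in the Euclidean plane with at most one hub, and require the promised clustering to have at most three clusters.*

*(a) For every fixed $\alpha\in(0,1)$, FHC$[(\log n)^{-\alpha}]$ is NP-hard on these instances.*

*(b) There is a constant $C$ such that FHC$[C\log\log n/\log n]$ has no polynomial time algorithm on these instances, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

**Proof:** Given a Label Cover instance of graph size $M$, build the following star system of width $d$.

- The variables are $\top$ and the pairs $(v,X)$ with $v\in U\cup W$ and $X\in\mathcal F(\Sigma)$.
- For each $v$, include the tie $\top\Rightarrow(v,\Sigma)$ and the deletion stars of $(v,\Sigma)$.
- For each edge $e=(u,w)$, let $(u,X)$ conflict with $(w,Y)$ whenever $\pi_e(X)\cap Y=\emptyset$.

By (4), the system has size $M(L+1)^{O(d)}$. Only $\top$ is the center of more than one star, so Lemma 4 gives an instance in the plane with at most one hub.

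Suppose a labeling $(a_v)$ satisfies every edge. Give color 1 to $\top$ and to each $(v,X)$ with $a_v\in X$. Give every other $(v,X)$ color 2 if $v\in U$ and color 3 if $v\in W$. The ties hold, and (D1) covers the other stars. For an edge $e=(u,w)$, variables $(u,X)$ and $(w,Y)$ can share only color 1. In that case $a_w\in\pi_e(X)\cap Y$, so $e$ does not make them conflict. The coloring is therefore strong, and Lemma 4 gives a feasible clustering with at most three clusters and impurity at most $1/d$.

Conversely, a feasible clustering gives a weak coloring $f$. By the ties and (D2), each vertex $v$ has a small set $X_v\in\mathcal F(\Sigma)$ with $f(v,X_v)=f(\top)$. No two of these variables conflict, so $\pi_e(X_u)\cap X_w\ne\emptyset$ for every edge $e=(u,w)$. Choosing each $a_v$ independently and uniformly from $X_v$ satisfies each edge with probability at least $d^{-2}$. The value is thus at least $d^{-2}$. When $d\le\log N$, an unsatisfiable formula therefore gives an infeasible instance under both (LC1) and (LC2).

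For (a), use (LC1) with $\beta=(1-\alpha)/2$, and let $d=\lceil(\log N)^{1-\beta}\rceil$. Both $d\log(L+1)$ and $d\log d$ are $O(\log N)$. The reduction is therefore polynomial and $\log n=O(\log N)$. Since $1-\beta>\alpha$, we have $1/d\le(\log n)^{-\alpha}$ for large $N$.

For (b), use (LC2) and $d=\lfloor\log N\rfloor$. The reduction takes time $N^{O(\log\log N)}$, and $\log n=O(d\log d)$. Hence $\log n/\log\log n=O(d)$, as required. □

By Theorem 1, part (a) fails for every $\alpha>1$ unless P = NP. The same theorem shows that part (b) is optimal to within a factor $O(\log\log n)$.

### 4.4 Feasibility with a Single CL Constraint

The previous reduction uses many CL constraints to compare the lists of adjacent vertices. One CL constraint is enough, at the cost of a smaller exponent. This is the fewest possible, since FHC without CL constraints is in P [7].

**Theorem 3.** *For every fixed $\alpha\in(0,1/2)$, FHC$[(\log n)^{-\alpha}]$ is NP-hard for instances in the Euclidean plane with exactly one CL constraint, even when the promised clustering must have two clusters.*

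**Proof:** The star system has special variables $\top$ and $\bot$, which form the only conflict. Its other variables are those occurring in the following stars.

1. For each $w\in W$: the tie $\top\Rightarrow(w,\Sigma)$ and the deletion stars of $(w,\Sigma)$.
2. For each edge $e=(u,w)$ and each $Y\in\mathcal F(\Sigma)$: the tie $(w,Y)\Rightarrow(u,\pi_e^{-1}(Y))$ and the deletion stars of $(u,\pi_e^{-1}(Y))$.
3. For each $u\in U$ and each sequence $X_1,\dots,X_d$ of pairwise disjoint small sets, any number of which may be empty: the star $(\bot;(u,X_1),\dots,(u,X_d))$.

There are at most $(L+1)^d$ small sets. Together with (4), this bounds the size of the system by $M(L+1)^{O(d^2)}$.

Suppose a labeling $(a_v)$ satisfies every edge. Give color 1 to $\top$ and to each $(v,X)$ with $a_v\in X$, and give color 0 to everything else. The ties in item 1 hold. Those in item 2 hold because $a_w\in Y$ exactly when $a_u\in\pi_e^{-1}(Y)$. Property (D1) covers the deletion stars. In item 3, at most one $X_i$ contains $a_u$. The coloring is therefore strong.

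Conversely, let $f$ be a weak coloring. Call a small set $X$ *live* for $u\in U$ if $f(u,X)=f(\top)$. Since $f(\bot)\ne f(\top)$, item 3 shows that the empty set is not live and that no $d$ live sets are pairwise disjoint. Let $A_u$ be the union of a maximal family of pairwise disjoint live sets. Then $|A_u|<d^2$, and $A_u$ meets every set that is live for $u$.

By item 1 and (D2), each $w\in W$ has a small $Y_w\in\mathcal F(\Sigma)$ with $f(w,Y_w)=f(\top)$. For an edge $e=(u,w)$, item 2 and (D2) show that $\pi_e^{-1}(Y_w)$ contains a set that is live for $u$. Hence $\pi_e(A_u)\cap Y_w\ne\emptyset$. Choosing labels independently and uniformly from the lists $A_u$ and $Y_w$ shows that the value is at least $d^{-3}$.

Use (LC1) with $\beta=1/2-\alpha$, let $d=\lceil(\log N)^{(1-\beta)/2}\rceil$, and apply Lemma 4. Both $d^2\log(L+1)$ and $d\log d$ are $O(\log N)$, so the reduction is polynomial. An unsatisfiable formula gives value less than $d^{-3}$, and thus an infeasible instance. A satisfiable formula gives a feasible clustering with two clusters and impurity at most $1/d$. Since $(1-\beta)/2>\alpha$, this is at most $(\log n)^{-\alpha}$ for large $N$. □

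## 5 Conclusion and Future Work

This paper has two main results. First, feasibility under ML, CL and ε-constraints is NP-hard in the plane even when a solution is promised in which every point has all but a $(\log n)^{-\alpha}$ fraction of its neighbors in its own cluster, for any fixed $\alpha<1$. Second, a polylogarithmically stronger promise makes the problem tractable for every symmetric distance and any number of clusters. The clustering found can then seed an agglomerative algorithm. For instances with at most one hub, the two results meet at exponent 1.

We have not determined the critical exponent in the other two settings. It lies in $[1,2]$ for unrestricted instances and in $[1/2,1]$ for instances with one CL constraint. Closing these gaps remains open, as does removing the factor $\log\log n$ from Theorem 2(b).

## References

1. P. Austrin, V. Guruswami and J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.* 46(5), 2017.
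2. S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.
3. I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43(5), 2015.
4. M. Charikar, N. Gupta and R. Schwartz. Local guarantees in graph cuts and clustering. *IPCO*, 2017.
5. A. Daniely, N. Linial and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.
6. I. Davidson and S. S. Ravi. Clustering with constraints: Feasibility issues and the k-means algorithm. *SIAM Conference on Data Mining*, 2005.
7. I. Davidson and S. S. Ravi. Agglomerative hierarchical clustering with constraints: Theoretical and empirical results. *PKDD*, 2005.
8. I. Davidson and S. S. Ravi. Using instance-level constraints in agglomerative hierarchical clustering: Theoretical and empirical results. *Data Min. Knowl. Discov.* 18(2), 2009.
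9. I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.
10. N. Garg, V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.* 25(2), 1996.
11. G. González-Almagro et al. Semi-supervised constrained clustering: An in-depth overview, ranked taxonomy and future research directions. arXiv:2303.00522, 2023.
12. H. Heidrich, J. Irmai and B. Andres. A 4-approximation algorithm for min max correlation clustering. *AISTATS*, 2024.
13. S. Kalhan, K. Makarychev and T. Zhou. Correlation clustering with local objectives. *NeurIPS*, 2019. arXiv:1902.10829.
14. N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica* 13(4), 1993.
15. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM* 57(5), 2010.
16. N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.* 20(6), 1991.
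17. K. Wagstaff and C. Cardie. Clustering with instance-level constraints. *ICML*, 2000.
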